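# Is the Last Layer a Deep Ensemble?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian model on the last layer of a deep neural network (DNN) often quantifies uncertainty as well as a linearization of the whole network, and nearly as well as a deep ensemble. This happens even when the $n$ training points far outnumber the $m$ last-layer features, where the theory of untrained networks predicts failure. We explain the phenomenon for trained networks with a wide backbone of any depth and a batch-normalized final feature layer. We derive the exact limiting law of the trained features, for regression and classification with arbitrary labels, and find that each last-layer neuron becomes an independent ensemble member. The expected last-layer posterior covariance is therefore exactly proportional to the deep-ensemble covariance, at all pairs of inputs. In regression, the order statistics of the neurons give intervals with exact coverage, without tuning, for targets drawn from the network's prior with unknown offset and scale. Full linearization agrees with the last layer up to constants on nearly orthogonal inputs, but in general it can overstate the uncertainty by an unbounded factor.

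## 1 Introduction

DNNs are hard to deploy safely without uncertainty quantification (UQ). The usual benchmark is the deep ensemble (DE), which trains the same network from several random seeds (Lakshminarayanan et al., 2017). A cheaper approach linearizes one trained network and treats the result as a Bayesian generalized linear model (GLM) (Immer et al., 2021). Linearizing in all parameters gives the DNN-GLM. Linearizing only in the final linear layer gives the LL-GLM (Kristiadi et al., 2020).

Wilson et al. (2026) found in extensive experiments that the LL-GLM matches the DNN-GLM and comes close to a DE. Their theory concerns untrained networks. It favors full linearization in one regime, $n\gg m$, and this is the regime of most applications.

There is a simple reason to expect failure there. If the $m\times n$ matrix of training features has rank $m$, the noiseless LL-GLM has zero variance at every input. The sampler of Wilson et al. returns a nonzero variance because the trained feature matrix is nearly rank-deficient, and early stopping truncates its small singular values. They name trained networks, and the effect of this truncation, as open directions. Together these raise a question: *why should the null space of a few trained features carry the uncertainty of the whole network?*

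We answer it for networks whose final features are batch-normalized. Such a network cannot lower its loss by inflating its features, so it makes every feature a function of the label. Each neuron is thereby fitted to the data, through the tangent kernel of the entire backbone, from its own random initial function. The neurons are linearly dependent on the training set and fluctuate independently away from it. The null space of the feature matrix isolates these fluctuations.

> **Training turns a normalized last layer into a deep ensemble, and the LL-GLM computes the variance of that ensemble.**

**Contributions**

1. We derive the limiting law of the trained features at training and test inputs (Theorem 1).
2. We show that the expected LL-GLM covariance is proportional to the DE covariance, and bound the error of a single network. No relation between $m$ and $n$ is needed (Theorem 2).
3. We show that the neurons give exactly calibrated regression intervals, with no validation set (Theorem 3).
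4. We prove that the two GLMs are comparable on nearly orthogonal data, and that the DNN-GLM can otherwise be miscalibrated under every rescaling (Theorem 4).
5. We show that collapse of the features yields the ensemble variance under other normalizations, and under stochastic gradient descent (Theorem 5).

## 2 Background

### 2.1 Bayesian UQ

**Last-Layer Approximation.** At a common prior scale, restricting the linearization to fewer parameters lowers the predictive variance (Calvo-Ordoñez et al., 2026; Raha et al., 2026). In practice the scale is tuned, so what matters is how the variance depends on the input. Franssen & Szabó (2022) study the coverage of last-layer credible sets when the learned features are nearly orthogonal. Our features are in the opposite situation.

**Ensembles.** Lee et al. (2019a) computed the covariance of an ensemble of infinitely wide networks. He et al. (2020) changed the initialization to make this ensemble Bayesian. The result closest to ours is due to Zanger et al. (2026). They train a separate multi-headed network to imitate a random target, and show that its errors are distributed like an ensemble variance. We also use the independence of the outputs of a wide network. In our setting there is no auxiliary network or loss, and the ensemble arises inside the predictor through nonlinear, coupled dynamics.

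**Feature Collapse.** Trained features often collapse to their class means (Papyan et al., 2020). Jacot et al. (2024) prove collapse for networks trained with weight decay, and Pan & Cao (2023) relate it to batch normalization. Cao et al. (2023) show that a batch-normalized linear model reaches equal margins, which is collapse for one neuron. The energy outside the dominant feature subspace is a successful out-of-distribution score (Tagasovska & Lopez-Paz, 2019; Wang et al., 2022; Ammar et al., 2024). We prove the form of collapse that we need, but our subject is what this energy measures.

### 2.2 DNNs

Let $(x_j,y_j)_{j=1}^n$ be the training data and $X=(x_1,\dots,x_n)$. Let $\mathcal X$ be a finite set of distinct inputs, consisting of $X$ and the test inputs. The **backbone** is a map $h(\theta,x)\in\mathbb R^m$ of hidden width $N$. The main example is the multilayer perceptron (MLP)

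$$h(\theta,x)=\tfrac1{\sqrt N}W_{L+1}\,\sigma\Big(\tfrac1{\sqrt N}W_L\cdots\sigma(W_1x)\Big),$$

with standard Gaussian initial weights. The features and the output are

$$\phi_k(x)=\frac{h_k(x)-\bar h_k}{\rho_k},\qquad f(x)=A\phi(x)+b\in\mathbb R^c, \tag{1}$$

where $\bar h_k$ and $\rho_k$ are the mean and standard deviation of $h_k$ over $X$. We call $(A,b)$ the **head** and write $a_k$ for the columns of $A$.

The loss is $\mathcal L=\frac1n\sum_j\ell(f(x_j),y_j)+\frac\lambda2\|A\|_F^2$, with $\lambda\ge0$. For regression, $c=1$ and $\ell(z,y)=(z-y)^2/2$. For classification, $\ell$ is the softmax cross-entropy on $c\ge2$ classes. All parameters follow the gradient flow

$$\dot\theta=-\eta_N\nabla_\theta\mathcal L,\qquad \dot A=-\nabla_A\mathcal L,\qquad\dot b=-\nabla_b\mathcal L, \tag{2}$$

where $\eta_N\to\infty$ at any rate. The standard parametrization with one common learning rate corresponds to $\eta_N=N$. In that case the first layer, whose fan-in is fixed, drops out of the limiting tangent kernel.

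As $N\to\infty$, each untrained $h_k$ becomes a Gaussian process (GP) with covariance $K$. We write $\Theta$ for the limiting neural tangent kernel of the backbone.

### 2.3 Bayesian Models

**Gaussian Process.** Let $\Pi$ be the centering projection from $\mathbb R^n$ onto $E=\mathbf 1^\perp$, and put $\tilde y=\Pi y$. On $E$ define

$$\langle u,u'\rangle=\tfrac1nu^Tu',\qquad |u|^2=\langle u,u\rangle,\qquad\|u\|_\Theta^2=u^T\big(\Pi\,\Theta(X,X)\,\Pi\big)^{\dagger}u .$$

For a function $g$ on $\mathcal X$, set

$$u[g]=\Pi g(X),\qquad r[g](x)=g(x)-\omega(x)^Tg(X),\qquad \xi[g]=\frac{r[g]}{\|u[g]\|_\Theta}.$$

Here $\omega(x)\in\mathbb R^n$ are the ordinary kriging weights. They sum to one and, subject to this, minimize the variance of $r[g](x)$ for $g\sim\mathcal{GP}(0,\Theta)$. The minimum is denoted $v_\Theta(x)$. The variance of the same residual for $g\sim\mathcal{GP}(0,K)$ is denoted $v(x)$. The normalized residual $\xi[g]$ vanishes on $X$, and is unchanged when $g$ is shifted by a constant or multiplied by a positive one.

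**GLMs.** Both GLMs use a Gaussian likelihood of variance $\tau$ and a flat prior on $b$. The LL-GLM places a standard Gaussian prior on $A$. If $\Phi\in\mathbb R^{m\times n}$ holds the training features, its posterior covariance for each output is $\phi(x)^T(I+\Phi\Phi^T/\tau)^{-1}\phi(x')+\tau/n$. We take $N\to\infty$ and then $\tau\to0$, which truncates the vanishing singular values. This leaves

$$\Sigma^{\rm LL}(x,x')=\phi(x)^TP\,\phi(x'),\qquad P=\text{the orthogonal projection onto }\ker\Phi^T .$$

The DNN-GLM linearizes in all parameters, with the normalization statistics frozen. Its prior is $\mathcal N(0,I)$ on $\theta$ and $\mathcal N(0,I/\eta_N)$ on $A$. This prior is isotropic in the coordinates in which (2) has a single learning rate.

## 3 Theory

Our conditions are collected in Assumption 1 of Appendix A. They hold for MLPs of any depth with ReLU or the usual smooth activations, on unit inputs of which no two are equal or antipodal. The labels need not be related to the inputs.

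The initial head must not be too large. In classification, independent uniform entries on $[-m^{-1/2},m^{-1/2}]$ qualify once $m\ge 4n/(n_0-2)$, where $n_0$ is the smallest class size. For balanced classes this is about $m\ge4c$. In regression we require $\sum_k|a_k|<|\tilde y|$. We condition on the initial head throughout.

**Theorem 1.** *Under Assumption 1, fix a training time $t>0$. As $N\to\infty$, the head converges in probability to a deterministic limit $(A,b)$. The features converge in law, jointly on $\mathcal X$, to*

$$\phi_k(x)=\omega(x)^T\Phi_k+w_k\,\xi_k(x),\qquad w_k=\|\Phi_k\|_\Theta,\qquad k=1,\dots,m. \tag{3}$$

*Here $\xi_1,\dots,\xi_m$ are independent copies of $\xi[g]$ with $g\sim\mathcal{GP}(0,K)$, and the rows $\Phi_k$ of $\Phi$ are deterministic unit vectors in $E$:*

- *For **regression**, $\Phi_k=\operatorname{sign}(a_k)\,\tilde y/|\tilde y|$.*
- *For **classification**, each $\Phi_k$ is constant on every class.*

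The network as a whole does not follow its linearization. Its feature matrix starts with rank $\min(m,n-1)$ and ends with rank at most $c$. The first term of (3) lies in the range of $\Phi$, so $P$ removes it and keeps only the independent residuals.

All expectations below refer to the limiting law (3). Proofs are in the appendices.

### 3.1 Equivalence with Deep Ensembles

The DE covariance is the covariance of $f$ over initializations of the backbone. Put

$$\Sigma(x,x')=\mathbb E\,\xi_1(x)\xi_1(x'),\qquad W=\operatorname{diag}(w_k),\qquad\chi=\frac{\max_kw_k^2}{\min_kw_k^2}.$$

Let $D=\mathbb E\|u[g]\|_\Theta^2$ for $g\sim\mathcal{GP}(0,K)$. This is an effective sample size, equal to $n-1$ when $K=\Theta$.

**Theorem 2 (Ensemble Equivalence).** *Suppose also that $m>c$ and $D\ge10$. For all $x,x'\in\mathcal X$,*

$$\mathbb E\,\Sigma^{\rm LL}(x,x')=\operatorname{Tr}(PW^2)\,\Sigma(x,x'),\qquad\operatorname{Cov}\big(f(x),f(x')\big)=AW^2A^T\,\Sigma(x,x').$$

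*At every test input $x$,*

$$\frac{v(x)}{D+2}\le\Sigma(x,x)\le\frac{v(x)}{D-2},\qquad\mathbb E\left(\frac{\Sigma^{\rm LL}(x,x)}{\mathbb E\,\Sigma^{\rm LL}(x,x)}-1\right)^2\le\frac{8\chi}{m-c}.$$

*For regression and binary classification, $\chi=1$ and*

$$\operatorname{Cov}\big(f(x),f(x')\big)=\frac{AA^T}{m-1}\,\mathbb E\,\Sigma^{\rm LL}(x,x'). \tag{4}$$

The factors multiplying $\Sigma$ do not depend on the inputs. The width $m$ acts as an ensemble size, and a sample variance needs no more members when the training set grows. This is why $n\gg m$ does no harm.

### 3.2 Calibration

Matching an ensemble does not by itself make an uncertainty estimate correct. In regression, however, the neurons are exactly calibrated. Express each of them in the units of the labels:

$$\psi_k(x)=\bar y+|\tilde y|\operatorname{sign}(a_k)\,\phi_k(x),\qquad \bar\psi=\tfrac1m\textstyle\sum_k\psi_k .$$

Let $\psi_{(1)}(x)\le\dots\le\psi_{(m)}(x)$ be the ordered values at $x$.

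**Theorem 3 (Exact Calibration).** *For regression under Assumption 1, the following hold.*

1. *The $\psi_k$ are independent. Each has the law of the converged predictor of a separate network (1) with $m=1$ and $\lambda=0$. Moreover,*
$$\Sigma^{\rm LL}(x,x)=|\tilde y|^{-2}\textstyle\sum_k\big(\psi_k(x)-\bar\psi(x)\big)^2 .$$
*If $\lambda>0$, then $f\to\bar y+\frac m{m+\lambda}(\bar\psi-\bar y)$ as $t\to\infty$.*

2. *Let $y_j=g(x_j)$, where $g=\beta_0+\beta_1g_0$ and $g_0\sim\mathcal{GP}(0,K)$ is independent of the backbone. For every $\beta_0\in\mathbb R$, every $\beta_1>0$, every test input $x$ and all $i<i'$,*
$$\mathbb P\big(\psi_{(i)}(x)\le g(x)\le\psi_{(i')}(x)\big)=\frac{i'-i}{m+1}.$$
*The coverage of the finite network converges to this value.*

3. *If $K=\Theta$, the $\psi_k$ are exact independent draws from the posterior of $g$ under the prior $d\beta_0\,d\beta_1/\beta_1$.*

The network is never told $\beta_0$ or $\beta_1$. Normalization makes training conserve $\|u[h_k]\|_\Theta$, and this conservation law gives the residuals the correct scale. Part 2 does not require $K=\Theta$. That equality holds when only the backbone's final linear map is trained, or under the initialization of He et al. (2020).

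### 3.3 Comparison with Full Linearization

By Theorem 2, the LL-GLM variance follows $v(x)$. Under the model of Theorem 3, $\beta_1^2v(x)$ is also the mean squared error of the ensemble mean $\omega(x)^Ty$. The DNN-GLM follows a different function.

For an MLP on unit inputs, write $K(x,x')=\sum_{p\ge0}k_p(x^Tx')^p$, where $k_p\ge0$.

**Theorem 4 (Full Linearization).** *Under Assumption 1, the limiting DNN-GLM covariance at $x$ is $A\operatorname{diag}(\rho_k^{-2})A^T\,v_\Theta(x)$. Always $v\le v_\Theta$, with equality if $K=\Theta$. For an MLP on unit inputs:*

1. *Let $G$ be the Gram matrix of $x_1,\dots,x_n,x$. If $\|G\|\le B^2$ and $n\max_{i\ne j}G_{ij}^4\le1/2$, then*
$$\kappa_0\,v_\Theta(x)\le v(x)\le v_\Theta(x),\qquad\kappa_0=\frac{\sum_{p\ge4}k_p}{2B^2\,\Theta(x,x)} .$$
*Further, $D\ge\kappa_0(n-1)$ and $\chi\le1/\kappa_0$.*

2. *Take the ReLU activation with all layers trained, and training inputs of which no two are equal or antipodal. If the angle $\alpha$ between $x$ and a training input tends to zero, then $v(x)/v_\Theta(x)=O(\alpha)$.*

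For unit inputs and large $n$, the hypothesis of Part 1 follows from the orthonormality assumption of Wilson et al. (2026). The constant $\kappa_0$ does not depend on $n$, $m$ or the input dimension. This is consistent with the close agreement that they observe on high-dimensional data. Part 2 shows that no rescaling keeps the DNN-GLM within a constant factor of the DE variance, or of the true error, at all inputs.

### 3.4 The Role of Normalization

Suppose that the normalization is removed from (1). On the time scale $1/\eta_N$ of the backbone, the head is frozen in the limit, and every update of $h(x)$ lies in the row space of $A$. The component of $h$ in $\ker A$ keeps its initial Gaussian value. For $n>m$, the null space of the training features then has dimension at most $c$. With normalization it has dimension at least $m-c$.

## 4 Practical Consideration

At finite width the collapse is approximate, and one replaces $P$ by the projection away from the leading singular directions of the feature matrix. This projection converges to $P$ when the number of removed directions is the limiting rank of $\Phi$. Equation (4) then sets the scale of the LL-GLM without a validation set.

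Practical networks also use other normalizations and stochastic gradients. For these, we show that collapse, which can be checked on the training set, is enough. Define the uncentered weights and the initial residual

$$\omega^\circ(x)=\Theta(X,X)^{-1}\Theta(X,x),\qquad r^\circ(x)=h(\theta_0,x)-h(\theta_0,X)\,\omega^\circ(x).$$

In the limit, $r^\circ(x)\sim\mathcal N(0,v^\circ(x)I_m)$, where $v^\circ$ is the DE variance of Lee et al. (2019a).

**Theorem 5 (General Training).** *Let the backbone satisfy Assumption 1, followed by any layers and any loss. Train it by steps $\theta\leftarrow\theta+\sum_{k,j}e_{kj}\nabla h_k(\theta,x_j)$, where the sum of $\|e\|$ over all steps is bounded in probability as $N\to\infty$. Then, uniformly over orthogonal projections $P$,*

$$\|Ph(\theta,x)-Pr^\circ(x)\|\le\|Ph(\theta,X)\|\,\|\omega^\circ(x)\|+o_{\mathbb P}(1).$$

*Take $M$ test inputs whose limiting residuals have correlation matrix $\Gamma$. In the limit,*

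$$\mathbb E\sup_{\operatorname{rank}P\ge m-q}\ \frac1M\sum_x\left|\frac{\|Pr^\circ(x)\|^2}{m\,v^\circ(x)}-1\right|\le\sqrt{\frac2m}+\frac{2q}m+\frac{3q\|\Gamma\|}M .$$

If $P$ removes the top $q$ singular directions of $h(\theta,X)$, then $\|Ph(\theta,X)\|$ is the next singular value. Up to the choice of origin, $\|Ph(\theta,x)\|$ is then the residual score of Wang et al. (2022). When the features collapse and the last bound is small, the square of this score estimates $m$ times the DE variance at most test inputs.

## 5 Conclusion

For a wide backbone with batch-normalized final features, the last layer of one trained network reproduces the covariance of a deep ensemble. In regression it is exactly calibrated under the network's prior. The result also refines the suggestion of Wilson et al. (2026) that uncertainty lies in the use of the features. In our ensembles all of the variation comes from the features themselves. The last layer suffices because it holds many independent samples of that variation.

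**Limitations & Future Work.** Our theorems take $N\to\infty$ with $m$ and $n$ fixed, and give no rate in $N$. The backbone has no weight decay and stays in its kernel regime. Theorems 1–4 use full-batch normalization directly before the head. The ensemble members share their initial head, although in regression with $\lambda>0$ its influence vanishes as $t\to\infty$. The coverage in Theorem 3 is averaged over noiseless targets. We report no experiments.

For exchangeable neurons with finite variance, at any width,

$$\operatorname{Var}\bar\psi(x)=\frac{\mathbb E\sum_k(\psi_k(x)-\bar\psi(x))^2}{m(m-1)}+\operatorname{Cov}\big(\psi_1(x),\psi_2(x)\big).$$

The last term is exactly what the LL-GLM misses. Bounding it when the backbone learns features remains open.

## A Limiting Law of the Features

We do not solve the training dynamics. Appendix A.1 finds two conserved quantities, which determine a neuron at every input once its normalized training values are known. Appendix A.2 identifies these values, and Appendix A.3 shows that the limiting flows reach them. Appendix A.4 transfers this to finite width by a two-time-scale argument. Appendix A.5 combines the pieces.

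**Assumption 1.** The data, $\mathcal X$, $m$ and $\lambda$ are fixed, and $\eta_N\to\infty$.

1. There are kernels with $0\prec K\preceq\Theta$ as matrices on $\mathcal X$ such that, as $N\to\infty$:

   a. The functions $h_k(\theta_0,\cdot)$ converge jointly in law to independent $\mathcal{GP}(0,K)$ processes.

   b. $\nabla h_k(\theta_0,x)^T\nabla h_l(\theta_0,x')\to\mathbf 1_{k=l}\,\Theta(x,x')$ in probability.

   c. For every $R$, $\sup_{\|\theta-\theta_0\|\le R}\|\nabla h_k(\theta,x)-\nabla h_k(\theta_0,x)\|\to0$ in probability.

2. The initial head is independent of $\theta_0$ and satisfies the following.

   a. For regression, $n\ge3$, every $a_k\ne0$, and $\sum_k|a_k|<|\tilde y|$.

   b. For classification, each class has at least $n_0\ge3$ points, and $0<\operatorname{osc}(a_k)^2\le(n_0-2)/n$. Here $\operatorname{osc}$ is the largest entry minus the smallest.

Part 1 is the standard description of a wide MLP. See Jacot et al. (2018), Lee et al. (2019a) and Liu et al. (2020) for smooth activations, and Arora et al. (2019a) for ReLU. The backbone's final linear map contributes $K$ to $\Theta$, which gives $K\preceq\Theta$.

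The backbone is either $C^1$ in $\theta$ or a ReLU network. In the latter case, $\nabla h$ ranges over the convex hull of the Jacobians given by backpropagation, and (2) is a differential inclusion. The chain rule then holds at almost every time (Bolte & Pauwels, 2021). Our arguments apply to every solution.

### A.1 Conservation Laws

Let $\mathcal S$ be the unit sphere of $(E,|\cdot|)$. For $\Phi\in E^m$ and a head $\zeta=(A,b)$, let $z_j=A\Phi_{\cdot j}+b$ and

$$F(\Phi,\zeta)=\frac1n\sum_j\ell(z_j,y_j),\qquad p_k=\Pi\big(-a_k^T\nabla\ell(z_j,y_j)\big)_{j\le n},\qquad\mu_k=\langle p_k,\Phi_k\rangle .$$

The function $F$ is convex in $\Phi$, and its gradient in the row $\Phi_k$ is $-p_k$. A point of $\mathcal S^m$ is critical exactly when $p_k=\mu_k\Phi_k$ for all $k$. The Hessian on $\mathcal S^m$ at such a point is

$$\delta\mapsto \nabla_\Phi^2F[\delta,\delta]+\sum_k\mu_k|\delta_k|^2. \tag{5}$$

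For the network, put $u_k=u[h_k]$, so that $\rho_k=|u_k|$ and $\Phi_k=u_k/|u_k|$. The gradient of $F$ in $u_k$ is $-e_k$, where

$$e_k=\frac{p_k-\mu_k\Phi_k}{|u_k|},\qquad e_k\perp\mathbf 1,\qquad e_k\perp u_k .$$

In the fast time $s=\eta_Nt$, the backbone obeys

$$\frac{d\theta}{ds}=\frac1n\sum_{k,j}e_{kj}\nabla h_k(\theta,x_j). \tag{6}$$

Replacing the tangent kernel by its limit gives

$$\frac{dh_k(x)}{ds}=\frac1n\Theta(x,X)e_k,\qquad\frac{du_k}{ds}=Te_k. \tag{7}$$

Here $T=\frac1n\Pi\,\Theta(X,X)\,\Pi$ is positive definite on $E$, and $\|u\|_\Theta^2=\langle u,T^{-1}u\rangle$.

**Lemma 1.** *The flow (7) conserves $r[h_k](x)$ and $\|u_k\|_\Theta$. Further, whenever $u_k\ne0$,*

$$\phi_k(x)=\omega(x)^T\Phi_k+\|\Phi_k\|_\Theta\,\xi[h_k](x). \tag{8}$$

*Proof.* The Lagrange condition for $\omega(x)$ says that $\Theta(x,X)-\omega(x)^T\Theta(X,X)$ is a multiple of $\mathbf 1^T$. Since $e_k\perp\mathbf 1$, the residual is constant. Also $\frac d{ds}\|u_k\|_\Theta^2=2\langle u_k,e_k\rangle=0$. This is the function-space form of norm conservation for scale-invariant parameters (Arora et al., 2019b).

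The weights sum to one, so $h_k(x)-\bar h_k=\omega(x)^Tu_k+r[h_k](x)$. Dividing by $|u_k|=\|u_k\|_\Theta/\|\Phi_k\|_\Theta$ gives (8). ∎

### A.2 Critical Points

Call a head **admissible** if it satisfies Assumption 1.2a in regression, or if none of its columns is constant in classification. The admissible heads form an open set.

**Lemma 2.** *For an admissible head $\zeta$, the function $F(\cdot,\zeta)$ has a unique minimizer $\Phi^*(\zeta)$ on $\mathcal S^m$. It has all $\mu_k>0$ and a positive definite Hessian, depends smoothly on $\zeta$, and has the form stated in Theorem 1. If $\zeta$ satisfies Assumption 1.2, the Hessian at every other critical point has a negative direction.*

*Proof.* Suppose that $\Phi^*$ is a critical point whose multipliers $\mu_k$ are all positive. By convexity, for every $\Phi\in\mathcal S^m$,

$$F(\Phi,\zeta)-F(\Phi^*,\zeta)\ge\sum_k\mu_k\big(1-\langle\Phi_k,\Phi_k^*\rangle\big)=\frac12\sum_k\mu_k|\Phi_k-\Phi_k^*|^2. \tag{9}$$

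So $\Phi^*$ is the unique minimizer, and (5) is positive definite there. The implicit function theorem gives a smooth local branch of critical points with positive multipliers. By (9), this branch is $\Phi^*(\zeta)$. It remains to find such a point and to examine the others.

*Regression.* Here $p_k=a_k\varrho$, where $\varrho=\tilde y-\sum_la_l\Phi_l$ is nonzero by admissibility. At a critical point, $\Phi_k=\epsilon_k\operatorname{sign}(a_k)\varrho/|\varrho|$ with $\epsilon_k=\pm1$. Hence

$$\tilde y=\Big(|\varrho|+\sum_l\epsilon_l|a_l|\Big)\frac\varrho{|\varrho|}.$$

The bracket exceeds $-|\tilde y|$, so it equals $|\tilde y|$. Thus $\varrho$ is a positive multiple of $\tilde y$, with $|\varrho|=|\tilde y|-\sum_l\epsilon_l|a_l|$ and $\mu_k=\epsilon_k|a_k||\varrho|$. Taking all $\epsilon_k=1$ gives $\Phi^*$.

If $\epsilon_k=-1$, then $|\varrho|>2|a_k|$. Since $n\ge3$, there is a nonzero tangent vector supported on row $k$. On it, (5) equals $(a_k^2-|a_k||\varrho|)|\delta_k|^2<0$.

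*Classification.* Fix $k$, write $a=a_k$ with entries $a(i)$, and let $\pi_j$ be the softmax of $z_j$. Then $p_k=\Pi\gamma$, where

$$\gamma_j=\sum_i\pi_{ji}\big(a(y_j)-a(i)\big).$$

This is positive on a class that maximizes $a$, and negative on a class that minimizes it. Hence $p_k\ne0$ for every $\Phi\in E^m$. A minimizer of $F$ over the product of unit balls therefore lies in $\mathcal S^m$ and has all $\mu_k>0$. Being unique, it is invariant under permutations within each class.

Any other critical point has some $\mu_k<0$. Suppose that the mean $\bar\gamma$ for this $k$ is at most zero, and take a class that maximizes $a$. (If $\bar\gamma>0$, take a minimizing class and reverse the signs.) Let $V_j$ be the variance of $a$ under $\pi_j$. For $j$ in this class,

$$V_j<\sum_i\pi_{ji}\big(a(y_j)-a(i)\big)^2\le\operatorname{osc}(a)\,\gamma_j\le\operatorname{osc}(a)\,(\gamma_j-\bar\gamma)=\operatorname{osc}(a)\,|\mu_k|\,|\Phi_{kj}| .$$

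Since $\sum_j\Phi_{kj}^2=n$, at least three members of the class satisfy $\Phi_{kj}^2\le n/(n_0-2)$. For these, Assumption 1.2b gives $V_j<|\mu_k|$. Some nonzero $\delta_k$ supported on these three indices is orthogonal to both $\mathbf 1$ and $\Phi_k$. On this tangent vector, (5) equals $\frac1n\sum_j(V_j-|\mu_k|)\delta_{kj}^2<0$. ∎

### A.3 The Limiting Flows

**Lemma 3 (Fast Flow).** *Freeze the head at its initial value $\zeta_0$. For Lebesgue-almost every initial $(u_1,\dots,u_m)\in E^m$, the flow (7) satisfies $\Phi(s)\to\Phi^*(\zeta_0)$.*

*Proof.* In the inner product $\langle\cdot,T^{-1}\cdot\rangle$, (7) is the gradient flow of an analytic function on $(E\setminus\{0\})^m$. By Lemma 1, each orbit stays on a compact product of ellipsoids. Every relatively compact orbit of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984).

The map $u\mapsto\Phi$ is a submersion. By Lemma 2, the Hessian in $u$ therefore has a negative direction at every critical point with $\Phi\ne\Phi^*$. At such a point, the derivative of the time-one map has an eigenvalue greater than one. For a $C^1$ map with everywhere invertible derivative, the initial points that converge to such fixed points form a null set (Lee et al., 2019b). The time-one map is a diffeomorphism, so this applies. ∎

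The head moves on the slow time scale, according to

$$\dot\zeta=-\nabla_\zeta F(\Phi,\zeta)\big|_{\Phi=\Phi^*(\zeta)}-\lambda(A,0),\qquad\zeta(0)=\zeta_0. \tag{10}$$

**Lemma 4 (Slow Flow).** *The solution of (10) exists and is admissible for all $t\ge0$.*

*Proof.* In classification $\nabla_\zeta F$ is bounded, so there is no blow-up. Let $\tilde a_k$ be $a_k$ minus the mean of its entries. The entries of $\nabla\ell$ sum to zero, so

$$\tfrac12\tfrac d{dt}\|\tilde a_k\|^2=\mu_k-\lambda\|\tilde a_k\|^2\ge-\lambda\|\tilde a_k\|^2 .$$

Thus $\tilde a_k$ cannot vanish in finite time.

In regression, put $\varepsilon=|\tilde y|-\sum_l|a_l|$. Then

$$\tfrac d{dt}|a_k|=\varepsilon-\lambda|a_k|,\qquad\dot b=\bar y-b. \tag{11}$$

Hence $\dot\varepsilon\ge-m\varepsilon$, so $\varepsilon$ stays positive and $|a_k(t)|\ge e^{-\lambda t}|a_k(0)|$. ∎

### A.4 Finite Width

**Lemma 5.** *Take a deterministic sequence of backbones for which Assumptions 1.1b and 1.1c hold as ordinary limits. Suppose that $h(\theta_0,\cdot)\to h^0$, and that the conclusion of Lemma 3 holds from the initial point $(u[h^0_k])_k$. Write $\zeta_N$ for the head under (2). At any fixed time $t>0$, the distance $\|\theta-\theta_0\|$ is bounded in $N$, and*

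$$\zeta_N\to\zeta(t),\qquad\Phi\to\Phi^*(\zeta(t)),\qquad r[h_k]\to r[h_k^0],\qquad\|u_k\|_\Theta\to\|u[h_k^0]\|_\Theta .$$

*Proof.* Let $\mathcal Z$ be a compact neighborhood of $\zeta([0,t])$ consisting of admissible heads. Write $|e|^2=\sum_k|e_k|^2$, and fix a number $\Lambda$ to be chosen below. Stop the flow at the first fast time $s_N$ at which one of the following occurs:

- $s=\eta_Nt$;
- $\int_0^s|e|=\Lambda$;
- $\zeta_N$ reaches the boundary of $\mathcal Z$;
- some ratio $\|u_k\|_\Theta/\|u[h_k^0]\|_\Theta$ reaches $1/2$ or $2$.

Below, $N$ is large depending on $\Lambda$. The positive constants $C$ and $\kappa$ depend on neither $N$ nor $\Lambda$. Before $s_N$, we have $|e|\le C$ and $\|d\zeta_N/ds\|\le C/\eta_N$.

*Step 1: approximate conservation.* Equation (6) and Assumptions 1.1b and 1.1c give $\|\theta-\theta_0\|\le C\Lambda$. Consequently, (7) holds with an additive error of at most $\delta_N|e|$, where $\delta_N\to0$. By the computation in Lemma 1, $r[h_k]$ and $\|u_k\|_\Theta^2$ change by at most $C\delta_N\Lambda=o(1)$. So the fourth event does not occur.

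*Step 2: reaching the minimizer.* Let $\Delta=F(\Phi,\zeta)-F(\Phi^*(\zeta),\zeta)$. By (9), $|\Phi-\Phi^*(\zeta)|^2\le C\Delta$ for $\zeta\in\mathcal Z$. The Hessians at $\Phi^*(\zeta)$ are uniformly positive definite. Hence there is $\Delta_0>0$ such that

$$C^{-1}\Delta\le|e|^2\le C\Delta\qquad\text{whenever }\Delta\le\Delta_0. \tag{12}$$

By Lemma 3, the fast flow from $h^0$ has $\Delta<\Delta_0/4$ at some time $s_0$. If $\Lambda>Cs_0$, then $s_N>s_0$. On $[0,s_0]$ the head moves by $o(1)$, so Grönwall's inequality shows that the finite network follows the fast flow. It therefore has $\Delta(s_0)\le\Delta_0/2$.

*Step 3: tracking the minimizer.* Since $\Phi^*$ is critical, $\nabla_\zeta\Delta=\nabla_\zeta F(\Phi,\zeta)-\nabla_\zeta F(\Phi^*,\zeta)$. This has norm at most $C\sqrt\Delta$. While $\Delta\le\Delta_0$, (12) gives

$$\frac{d\Delta}{ds}\le-\sum_k\langle e_k,Te_k\rangle+C\delta_N|e|^2+\frac C{\eta_N}\sqrt\Delta\le-2\kappa\Delta+\frac C{\eta_N}\sqrt\Delta .$$

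Therefore

$$\sqrt{\Delta(s)}\le\sqrt{\Delta_0/2}\;e^{-\kappa(s-s_0)}+C/\eta_N. \tag{13}$$

In particular, $\Delta$ never returns to $\Delta_0$, and (13) holds on all of $[s_0,s_N]$. Integrating, and using $s_N\le\eta_Nt$,

$$\int_0^{s_N}\big(|e|+|\Phi-\Phi^*(\zeta_N)|\big)\,ds\le C(1+s_0+t). \tag{14}$$

Choose $\Lambda$ larger than the right-hand side. Then the second event does not occur.

*Step 4: the head.* In slow time, $\zeta_N$ solves (10) with an error of at most $C|\Phi-\Phi^*(\zeta_N)|$. By (14), the integral of this error over slow time is $O(1/\eta_N)$. Grönwall's inequality gives $\zeta_N-\zeta\to0$ uniformly, which excludes the third event.

Hence $s_N=\eta_Nt$. The claimed limits follow from Step 1, Step 4 and (13). ∎

### A.5 Proof of Theorem 1

By Skorokhod's representation theorem, we may couple the initializations so that the limits in Assumption 1.1 hold almost surely, for all integers $R$. The limits $h_k^0$ are independent $\mathcal{GP}(0,K)$ processes. Since $K\succ0$, the vector $(u[h_k^0])_k$ has a density on $E^m$. By Lemma 3, Lemma 5 applies almost surely.

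Passing to the limit in (8) gives (3), with $\xi_k=\xi[h_k^0]$ and $\Phi=\Phi^*(\zeta(t))$. The flow (10) does not involve the backbone, so $\Phi$ and the head are deterministic. Lemma 2 gives the form of $\Phi$. ∎

## B Proof of Theorem 2

**Lemma 6.** *If $D>4$, then $\xi=\xi_1(x)$ and $v=v(x)$ satisfy*

$$\frac v{D+2}\le\mathbb E\xi^2\le\frac v{D-2},\qquad\mathbb E\xi^4\le\frac{3v^2}{(D-2)(D-4)} .$$

*Proof.* Choose independent standard normals $Z_0,\dots,Z_{n-1}$ such that $Q=\|u[g]\|_\Theta^2=\sum_{i\ge1}\lambda_iZ_i^2$, and such that $r=r[g](x)$ is linear in them. Then $\sum_i\lambda_i=D$, and $0<\lambda_i\le1$ because $K\preceq\Theta$. For $s\ge0$,

$$e^{-sD}\le\mathbb Ee^{-sQ}=\prod_i(1+2s\lambda_i)^{-1/2}\le(1+2s)^{-D/2},$$

where the upper bound uses concavity of the logarithm.

Under the law tilted by $e^{-sQ}$, the $Z_i$ remain independent centered Gaussians, with variances between $(1+2s)^{-1}$ and $1$. So $r$ is a centered Gaussian with variance between $e^{-2s}v$ and $v$. Now use

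$$\mathbb E\xi^2=\int_0^\infty\mathbb E[r^2e^{-sQ}]\,ds,\qquad\mathbb E\xi^4=\int_0^\infty s\,\mathbb E[r^4e^{-sQ}]\,ds .$$

The integrals of $e^{-s(D+2)}$, $(1+2s)^{-D/2}$ and $s(1+2s)^{-D/2}$ are $\frac1{D+2}$, $\frac1{D-2}$ and $\frac1{(D-2)(D-4)}$, respectively. ∎

Write $\boldsymbol\xi=(\xi_1,\dots,\xi_m)^T$ and $H=WPW$. Since $P\Phi=0$, (3) gives

$$\Sigma^{\rm LL}(x,x')=\boldsymbol\xi(x)^TH\boldsymbol\xi(x'),\qquad f(x)=A\Phi\,\omega(x)+b+AW\boldsymbol\xi(x).$$

The $\xi_k$ are independent and symmetric, so the two covariance identities follow. Lemma 6 gives the bounds on $\Sigma(x,x)$.

For $D\ge10$, Lemma 6 also gives $\mathbb E\xi^4\le9(\mathbb E\xi^2)^2$. Hence

$$\operatorname{Var}(\boldsymbol\xi^TH\boldsymbol\xi)=\operatorname{Var}(\xi^2)\sum_kH_{kk}^2+2(\mathbb E\xi^2)^2\sum_{k\ne l}H_{kl}^2\le8(\mathbb E\xi^2)^2\|H\|\operatorname{Tr}H .$$

We have $\|H\|\le\max_kw_k^2$ and $\operatorname{Tr}H\ge(m-c)\min_kw_k^2$. Dividing by the squared mean $(\mathbb E\xi^2\operatorname{Tr}H)^2$ gives the bound $8\chi/(m-c)$.

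In regression and binary classification, the rows of $\Phi$ agree up to sign. Then $W$ is a multiple of the identity and $P$ has rank $m-1$, which gives (4). ∎

## C Proof of Theorem 3

Put $\xi_k'=\operatorname{sign}(a_k)\xi_k$. By symmetry, these are again independent copies of $\xi_1$. Equation (3) becomes

$$\psi_k(x)=\omega(x)^Ty+\|\tilde y\|_\Theta\,\xi_k'(x). \tag{15}$$

*Part 1.* The law (15) does not depend on $m$, $\lambda$ or $t$. The range of $\Phi$ is spanned by the vector of signs of the $a_k$, which gives the formula for $\Sigma^{\rm LL}$. If $\lambda>0$ or $m=1$, the linear system (11) converges to $|a_k|=|\tilde y|/(m+\lambda)$ and $b=\bar y$. This gives the limit of $f$, which is $\psi_1$ when $m=1$ and $\lambda=0$.

*Part 2.* Since $u[g]=\tilde y$ and $\xi[g]=\xi[g_0]$, the target satisfies

$$g(x)=\omega(x)^Ty+\|\tilde y\|_\Theta\,\xi[g_0](x).$$

Compare this with (15). The numbers $g(x),\psi_1(x),\dots,\psi_m(x)$ are in the same order as $\xi[g_0](x),\xi_1'(x),\dots,\xi_m'(x)$. The latter are independent and identically distributed. Their law has no atoms, because $K\succ0$ on $X\cup\{x\}$.

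The rank of $g(x)$ is therefore uniform on $\{1,\dots,m+1\}$, which gives the coverage. The boundary of the coverage event is null. Convergence at finite width follows from Theorem 1, applied conditionally on $g$, and dominated convergence.

*Part 3.* Let $K=\Theta$. The Lagrange condition for $\omega$ shows that $r[g_0]$ is uncorrelated with $u[g_0]$, and hence independent of it. Also $\|u[g_0]\|_\Theta^2$ is chi-squared with $n-1$ degrees of freedom.

Under the flat prior on $\beta_0$, the law of $g$ given $y$ and $\beta_1$ is that of $\omega^Ty+\beta_1r$, where $r$ is an independent copy of $r[g_0]$. The posterior density of $\beta_1$ is proportional to $\beta_1^{-n}\exp(-\|\tilde y\|_\Theta^2/2\beta_1^2)$. Thus $\|\tilde y\|_\Theta^2/\beta_1^2$ is also chi-squared with $n-1$ degrees of freedom. Substituting for $\beta_1$ gives the law (15). ∎

## D Proof of Theorem 4

With frozen statistics, the Jacobian of $f(x)$ in $\theta$ is $\sum_k\rho_k^{-1}a_k\nabla h_k(\theta,x)^T$. By Lemma 5, $\theta$ stays in a bounded ball about $\theta_0$, and each $\rho_k$ has a positive limit. The parameters $A$ contribute $O(1/\eta_N)$ to the prior kernel. That kernel therefore converges to $A\operatorname{diag}(\rho_k^{-2})A^T\,\Theta(x,x')$.

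Diagonalizing the matrix factor gives independent scalar GPs, each with a flat prior on its mean. Their noiseless posterior variances are the corresponding multiples of $v_\Theta(x)$. This proves the first claim.

Let $\nu=(-\omega(x),1)$, indexed by $X\cup\{x\}$. Then $v(x)=\nu^TK\nu\le\nu^T\Theta\nu=v_\Theta(x)$.

*Part 1.* Both kernels are nonnegative combinations of the entrywise powers $G^{\circ p}$, which are positive semidefinite. The coefficients of $\Theta$ sum to $\Theta(x,x)$. Schur's inequality gives $\|G^{\circ p}\|\le B^2$ for $p\ge1$. Gershgorin's theorem gives $G^{\circ p}\succeq I/2$ for $p\ge4$. The term $p=0$ vanishes on vectors whose entries sum to zero. For every such vector $\nu$,

$$\frac12\sum_{p\ge4}k_p\,\|\nu\|^2\le\nu^TK\nu\le\nu^T\Theta\nu\le B^2\,\Theta(x,x)\,\|\nu\|^2 .$$

This gives $v\ge\kappa_0v_\Theta$. Restricted to $E$, it shows that every $\lambda_i$ in Lemma 6 is at least $\kappa_0$, and that $T$ has condition number at most $1/\kappa_0$. The bounds on $D$ and $\chi$ follow.

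*Part 2.* Write $K=k(x^Tx')$ and $\Theta=\vartheta(x^Tx')$. For ReLU networks, $k$ is $C^1$ on $[-1,1]$ and $\vartheta$ is smooth on $(-1,1)$. Moreover, $\vartheta(\cos\alpha)=\vartheta(1)-\kappa\alpha+o(\alpha)$ for some $\kappa>0$ (Bietti & Bach, 2021).

Let $x$ make an angle $\alpha$ with $x_1$. Then $\Theta(X,x)-\Theta(X,x_1)=O(\alpha)$. The weights $\omega(x)$ are an affine function of $\Theta(X,x)$, and $\omega(x_1)$ is the first coordinate vector. So $r[g](x)$ equals $g(x)-g(x_1)$ plus a combination of training values with coefficients $O(\alpha)$.

The increment $g(x)-g(x_1)$ has variance $O(\alpha^2)$ under $K$, and variance $2\kappa\alpha+o(\alpha)$ under $\Theta$. Hence $v(x)=O(\alpha^2)$ and $v_\Theta(x)=2\kappa\alpha+o(\alpha)$. ∎

## E Proof of Theorem 5

It suffices to work on the event that the sum of $\|e\|$ is at most a fixed $\Lambda$. As in Lemma 5, $\theta$ stays within $C\Lambda$ of $\theta_0$ with probability tending to one. By Assumptions 1.1b and 1.1c, each step changes $h_k(x)$ by $\sum_j\Theta(x,x_j)e_{kj}+o_{\mathbb P}(1)\|e\|$, uniformly over the steps.

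The leading term cancels in $h(x)-h(X)\omega^\circ(x)$. Summing over the steps gives

$$h(\theta,x)=h(\theta,X)\,\omega^\circ(x)+r^\circ(x)+o_{\mathbb P}(1).$$

Applying $P$ proves the first claim.

Let $R\in\mathbb R^{m\times M}$ have the limiting columns $r^\circ(x)/\sqrt{v^\circ(x)}$. Its rows are independent $\mathcal N(0,\Gamma)$ vectors. Each squared column norm is chi-squared with $m$ degrees of freedom, so the expected average error for $P=I$ is at most $\sqrt{2/m}$. A projection of rank at least $m-q$ changes this average by at most

$$\frac{\|(I-P)R\|_F^2}{mM}\le\frac{q\|R\|^2}{mM}.$$

The Chevet–Gordon inequality gives $\mathbb E\|R\|\le\sqrt M+\sqrt{m\|\Gamma\|}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|R\|\le\|\Gamma\|$. Hence $\mathbb E\|R\|^2\le2M+3m\|\Gamma\|$, and the second claim follows. ∎
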